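# Fair Sequential Selection Using Any Batch Rule and a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Most fair selection rules need the whole pool of applicants, while many decisions must be made as each applicant arrives. We show that every batch rule can be made sequential, keeping its group fairness exactly, at a loss that vanishes as capacities grow. Applicants are independent, their distributions are unknown and may differ, and the decision maker has one unlabeled sample from each. With $m$ positions, our algorithm selects each applicant, given their record, with exactly $1-\sqrt{2/m}$ times the batch probability, in every arrival order. With any number of overlapping hard quotas of size at least $B$, where a decision counts toward at most $\Delta$ quotas, the factor is $(1-2\sqrt{\Delta/B})^2$. We prove that the optimal loss is $\Theta(\min\{1,\sqrt{\Delta/B}\})$. Consequently, equal selection, equal opportunity and statistical parity all pass from batch to sequential selection, even when sensitive attributes are private. We also obtain a $(1-\varepsilon)$-competitive single-sample algorithm for online resource allocation with capacities $16\Delta/\varepsilon^2$.

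## 1 Introduction

Learned scores now help decide who is hired, admitted or funded, and they can treat demographic groups unequally. Notions such as statistical parity [3] and equal opportunity [2] measure this harm in classification. When applicants compete for a limited number of positions, a fair decision about one person also depends on who else applies. Many remedies, including the Rooney rule [4] and private selection with the exponential mechanism [5], are therefore *batch rules*: they examine all applicants before choosing any.

Khalili, Zhang and Abroshan [1] studied fairness when applicants must be answered one at a time. They proposed Equal Selection (ES) and showed how to attain it by post-processing, with true or privatized sensitive attributes. Their method needs the exact distribution of the applicants and is designed for ES. It also assumes identically distributed applicants and an infinite horizon, which they list as limitations.

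This leaves a general question. Given any batch rule that we consider fair, can we follow it sequentially, with finitely many heterogeneous applicants and almost no knowledge of their distributions? We show that we can, and we determine the cost up to a constant factor. The paper makes four contributions.

1. We turn any batch rule into a sequential algorithm that uses one sample per applicant and never exceeds a capacity. All selection probabilities are multiplied by the same factor, which is $1-\sqrt{2/m}$ for $m$ positions and at least $1-4\sqrt{\Delta/B}$ under overlapping quotas (Theorem 1). The rule need not be monotone, stable or optimal for any objective.

2. We show that a loss of order $\min\{1,\sqrt{\Delta/B}\}$ is necessary for all $\Delta$ and $B$ (Theorem 2).

3. We deduce that the usual group fairness notions are preserved exactly (Corollary 1). We also obtain a single-sample guarantee for online resource allocation with the optimal dependence on $\varepsilon$ (Corollary 2).

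4. With calibrated scores, we attain perfect ES with accuracy per position within $3.5/\sqrt m$ of the best ES rule that knows the distributions and sees all applicants (Theorem 3). We give a similar result for individual fairness (Theorem 4).

**Related work.** Correa *et al.* [7] study online selection with prescribed group shares, and their prophet inequalities assume known distributions. Arsenis and Kleinberg [8] require an applicant's chances to be independent of identity and arrival time. For one position, they obtain a constant competitive ratio from two samples per applicant. Mozannar *et al.* [6] learn approximately fair classifiers from privatized attributes, with no limit on acceptances.

A second line of work maximizes total value. With $m$ positions and known distributions, the optimal ratio to the hindsight optimum is $1-\Theta(1/\sqrt m)$ [9, 10]. Azar *et al.* [11] obtain this rate from one sample per applicant, and Rubinstein *et al.* [12] obtain the optimal $1/2$ for $m=1$. For several resources, Ghuge *et al.* [13] obtain $1-\varepsilon$ from one sample when capacities are of order $\varepsilon^{-6}$, up to polylogarithmic factors. These single-sample guarantees concern value and do not prescribe who is selected.

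Our closest predecessors control selection probabilities with one sample, but lose a constant factor. Abdi *et al.* [14] select each element of a matroid optimum with half its batch probability. Cristi and Zhang [16], and also [17], obtain $1/2$ for combinatorial auctions with XOS valuations. They run the batch optimum on a profile in which past arrivals are reshuffled with their samples. Chawla and Dang [18] lift offline algorithms for subadditive auctions at a constant-factor loss. Dughmi *et al.* [19] study the related problem of contention resolution from samples. To our knowledge, a vanishing loss for arbitrary batch rules was not known, even for $m$ identical positions.

We use the reshuffled profiles of [16, 17]. Maintaining a family of inequalities by a minimax argument follows [14, 15]. Equalizing probabilities by extra rejections is standard in contention resolution. The exponential distribution enters as the geometric distribution does in Alaei's analysis [10], through the shift property that underlies the Laplace mechanism [20]. The new step is to correlate the reshuffling with the algorithm's history so that its reserve of capacity stays bounded in convex order.

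Section 2 gives the model. Section 3 states the main results and the algorithm, and Section 4 applies them to scores. Section 5 evaluates the bounds. All proofs are in the appendix.

## 2 Model

There are $n$ applicants. Applicant $i$ has an observed record $X_i$ in a standard Borel space $\mathcal X$, a sensitive attribute $A_i\in\{0,1\}$, and a hidden qualification $Y_i\in\{0,1\}$. The record may contain features, a score, $A_i$, or only a privatized version of $A_i$. The triples $(X_i,A_i,Y_i)$ are independent across $i$, and $F_i$ denotes the law of $X_i$. All functions are Borel.

**Positions and quotas.** There are $d$ resources with capacities $B_1,\dots,B_d\ge B$. Each applicant receives a decision from a finite set, in which $0$ means rejection. Giving decision $z$ to applicant $i$ with record $x$ uses a known vector $u_i(x,z)\in[0,1]^d$ with at most $\Delta$ nonzero coordinates, and $u_i(x,0)=0$. Decisions are *feasible* if the total use of each resource $r$ is at most $B_r$.

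For example, an admission may use a seat in a department, a place under a regional cap, and part of an aid budget. Then $\Delta=3$, however many departments and regions there are. By *$m$ identical positions* we mean that $d=1$, $B_1=m$ is an integer, and every decision other than rejection uses one unit.

**Batch rule.** A batch rule $\pi$ maps every profile $x\in\mathcal X^n$ to feasible decisions $\pi_1(x),\dots,\pi_n(x)$. It may use an independent random seed.

**Selection procedure.** The decision maker knows $\pi$ but not the $F_i$. She first receives independent samples $S_i\sim F_i$, one for each $i$, independent of the applicants. The applicants then arrive in an arbitrary fixed order that she need not know. On seeing $i$ and $X_i$, she makes an irrevocable decision $Z_i$. Her decisions must always be feasible.

**Fairness metric.** Let $q(a,y)$ be the expected number of selected applicants with attribute $a$ and qualification $y$. Let $\nu(a,y)$ be the expected number of all such applicants.

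- *Equal Selection* (ES) requires $q(0,1)=q(1,1)$. For one position, this is the definition in [1].
- *Equal Opportunity* (EO) requires $q(a,1)/\nu(a,1)$ to be the same for both groups.
- *Statistical Parity* (SP) requires $\sum_y q(a,y)/\sum_y\nu(a,y)$ to be the same for both groups.

The following property preserves all of these notions at once.

**Definition 1 ($c$-simulation).** A sequential algorithm *$c$-simulates* $\pi$ if, for all $F_1,\dots,F_n$, all arrival orders, all $i$ and all $z\ne0$,
$$
\Pr\{Z_i=z\mid X_i\}=c\cdot\Pr\{\pi_i(X)=z\mid X_i\}. \tag{1}
$$
The probabilities are over the other applicants, the samples and all internal randomness.

The right side of (1) does not involve the order. A $c$-simulation therefore also has the time-independent fairness of [8].

**Accuracy metric.** We measure accuracy by $q(0,1)+q(1,1)$, the expected number of qualified applicants selected.

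## 3 Fair Selection Using a Batch Rule

### 3.1 The cost of deciding sequentially

**Theorem 1.** *Let $\pi$ be any batch rule.*

*(a) If $B>4\Delta$, then $\pi$ has a $c$-simulation with $c=\big(1-2\sqrt{\Delta/B}\big)^2$.*

*(b) With $m\ge3$ identical positions, $\pi$ has a $c$-simulation with $c=1-\sqrt{2/m}$.*

These factors do not depend on $n$, $d$, the distributions or the rule. The next theorem shows that the rate in (a) is optimal.

**Theorem 2.** *For all integers $\Delta,B\ge1$, there is a selection problem with these parameters and a batch rule whose every $c$-simulation satisfies*
$$
1-c\ \ge\ \tfrac1{350}\min\big\{1,\sqrt{\Delta/B}\big\}.
$$

The rate in (b) is also optimal, because simulating the rule that selects the $m$ largest values is subject to the lower bound of [9].

**Corollary 1.** *A $c$-simulation multiplies every $q(a,y)$ of the batch rule by $c$. Hence it satisfies ES, EO or SP exactly whenever the batch rule does, and it has $c$ times the batch accuracy.*

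Corollary 1 concerns the true attributes, even if the records contain only privatized ones. The algorithm reads nothing but records and samples, so it also retains any local differential privacy guarantee that these have.

**Corollary 2.** *Suppose that decision $z$ earns a known reward $v_i(X_i,z)\ge0$, with $v_i(\cdot,0)=0$. If $0<\varepsilon<1$ and $B\ge16\Delta/\varepsilon^2$, then one sample per applicant suffices to earn, in expectation, at least $1-\varepsilon$ times the expected hindsight optimum.*

For bounded $\Delta$, this reduces the capacity requirement of [13] from order $\varepsilon^{-6}$ to the optimal $\varepsilon^{-2}$, with no logarithmic factors. The algorithm of [13] has a better dependence on large $\Delta$, and it is efficient and uses posted prices.

### 3.2 The selection algorithm

Draw the seed of $\pi$ once, so that $\pi$ is deterministic, and number the applicants in order of arrival. Two simple methods give the correct selection probabilities if capacity is ignored. Both can exceed it by a constant factor, even when all records are fair bits.

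- *Keep the samples.* Apply $\pi$ to $S$ with $S_t$ replaced by $X_t$. Suppose that $n=2m$, and that $\pi$ selects the first $m$ applicants if their bits have an even sum and the last $m$ otherwise. When the sample sum is odd, this method selects about $3m/2$ applicants.

- *Reshuffle the past.* Do the same, but at each step redraw every coordinate $i<t$ uniformly from $\{S_i,X_i\}$. Suppose that $n=2m+1$, and that $\pi$ selects the first $m$ applicants if the middle bit is $0$ and the last $m$ otherwise. When the middle sample is $0$ and the middle record is $1$, this method also selects about $3m/2$.

Our algorithm chooses its reshuffle through a matrix. The two methods above correspond to the identity matrix and the uniform matrix.

**Choosing the matrix.** Fix $\delta\in(0,1)$ and put
$$
\rho=1-\delta,\qquad k=2\Delta/\delta .
$$
Let $G\in\mathbb R^d$ have independent exponential coordinates with mean $k$. Let $\mathcal H$ be the class of maxima of finitely many affine functions on $\mathbb R^d$. We write $\operatorname{avg}$ for a uniform average. A finite family $(y(\omega))_{\omega\in\Omega}$ in $\mathbb R^d$ is *dominated* if
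$$
\operatorname{avg}_\omega h(y(\omega))\le \mathbb E\,h(G)\qquad\text{for all }h\in\mathcal H. \tag{2}
$$
Taking $h(y)=\max\{0,-y_r\}$ shows that every member of a dominated family is nonnegative.

The first lemma is a weighted form of the classical comparison between inner and outer parallel sets of a convex body (see [21]).

**Lemma 1.** *Let $K\subset\mathbb R^d\times\mathbb R$ be a polytope containing the origin, with $a\ge0$ and $\|a\|_1\le2\Delta$ for all $(a,\lambda)\in K$. For $h\in\mathcal H$, define*
$$
h^+(y)=\max_{(a,\lambda)\in K}\{h(y+a)+\lambda\},\qquad h^-(y)=\min_{(a,\lambda)\in K}\{h(y-a)-\lambda\}.
$$
*Then $h^+,h^-\in\mathcal H$, and $\rho\,\mathbb E[h^+(G)-h(G)]\le\mathbb E[h(G)-h^-(G)]$.*

For a finite set $\Omega$, let $\Theta$ be the set of nonnegative $\Omega\times\Omega$ matrices whose row sums are at most $1$ and whose column sums equal $\rho$.

**Lemma 2.** *For $b\in\{0,1\}$, let $(y^b(\omega))_{\omega\in\Omega}$ be dominated, and let $a^b(\omega)\ge0$ satisfy $\|a^b(\omega)\|_1\le\Delta$. There are $\theta^0,\theta^1\in\Theta$, Borel functions of these data, such that the family*
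$$
y(\omega,b)=y^b(\omega)+\rho\,a^b(\omega)-\sum_{\omega'}\theta^b(\omega,\omega')\,a^{1-b}(\omega'),\qquad(\omega,b)\in\Omega\times\{0,1\}, \tag{3}
$$
*is dominated.*

In (3), $y$ will be a reserve of capacity. We deposit a fraction $\rho$ of what the batch rule spends on the current sample, and we withdraw the expected use of the real applicant.

**Stage 1: proposals.** When applicant $t$ arrives, draw a fair bit $\sigma_t$. Define the pair $P_t=(P_t^0,P_t^1)$ by $P_t^{\sigma_t}=S_t$ and $P_t^{1-\sigma_t}=X_t$. Let
$$
T_t=(P_1,\dots,P_t,S_{t+1},\dots,S_n).
$$
Thus $T_t$ omits which member of each pair was the sample.

For every possible value $T$ of $T_t$, we define a dominated family $C_t(T;\cdot)$ indexed by $\{0,1\}^t$. The family $C_0$ is the single vector $k\mathbf 1=\mathbb EG$, which is dominated by Jensen's inequality. For $t\ge1$, let $\Omega=\{0,1\}^{t-1}$, and for $\omega\in\Omega$ and $b\in\{0,1\}$ put
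$$
\begin{aligned}
T^b&=(P_1,\dots,P_{t-1},P_t^b,S_{t+1},\dots,S_n),\\
W(\omega,b)&=(P_1^{\omega_1},\dots,P_{t-1}^{\omega_{t-1}},P_t^b,S_{t+1},\dots,S_n).
\end{aligned}
$$
Here $T^b$ is a possible value of $T_{t-1}$, and $W(\omega,b)$ is a profile in $\mathcal X^n$. Apply Lemma 2 with
$$
y^b(\omega)=C_{t-1}(T^b;\omega),\qquad a^b(\omega)=u_t\big(P_t^b,\pi_t(W(\omega,b))\big).
$$
This gives matrices $\theta^0,\theta^1$ that depend only on $T$. Let $C_t(T;\cdot)$ be the family (3). The recursion uses neither the records nor the order of later applicants.

The algorithm computes the matrices for $T=T_t$ and reads the row indexed by $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$. This gives a lottery:
$$
\text{with probability }\theta^{\sigma_t}(\sigma_{<t},\omega'),\text{ propose the decision }\pi_t\big(W(\omega',1-\sigma_t)\big). \tag{4}
$$
The remaining probability goes to rejection. Coordinate $t$ of each profile in (4) is the real record $X_t$.

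**Stage 2: decisions.** The lotteries do not depend on earlier decisions. We turn them into feasible decisions with the following lemma.

**Lemma 3.** *Suppose that a fixed sequence of finite lotteries over proposals is revealed online, and that lottery $t$ has expected use $w_t\in[0,1]^d$.*

*(a) If $\sum_t w_{t,r}\le B_r-k$ for every $r$, then an online procedure stays feasible and carries out each nonzero proposal with exactly $\rho$ times its lottery probability.*

*(b) With $m$ identical positions and $\sum_tw_t\le m$, the same holds with $1$ in place of $\rho$.*

## 4 Fair Selection Using Scores

In this section there are $m\ge3$ identical positions.

### 4.1 Equal selection

Suppose that each record contains $A_i$ and a calibrated score $R_i=\Pr\{Y_i=1\mid X_i\}$. Let $\mathrm{OPT}_{\rm ES}$ be the supremum of the accuracy over batch rules that satisfy ES under the true distributions. These rules see all records and may be tailored to the distributions.

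**Theorem 3.** *There is a single-sample algorithm that, for all such distributions and all orders, satisfies ES exactly and has accuracy at least $\mathrm{OPT}_{\rm ES}-(2+\sqrt2)\sqrt m$.*

### 4.2 Individual fairness

Now let each record be a nonnegative score. Following [8], we ask that applicants with equal scores have equal chances, whoever they are and whenever they arrive.

**Theorem 4.** *There is a single-sample algorithm for which $\Pr\{Z_i\ne0\mid X_i=x\}$ depends on neither $i$ nor the order. Its expected total score is at least $(1-\sqrt{2/m})(1-1/m)$ times the expected sum of the $m$ largest scores.*

## 5 Numerical Example

The table evaluates the formulas of Theorem 1. Each entry holds for every batch rule and all distributions.

| Constraint | Factor $c$ |
|---|---|
| 50 identical positions | 0.80 |
| 200 identical positions | 0.90 |
| 5,000 identical positions | 0.98 |
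| $\Delta=3$, $B=1{,}200$ | 0.81 |
| $\Delta=3$, $B=30{,}000$ | 0.96 |

For identical positions, the factor exceeds $1/2$ as soon as $m\ge9$.

**Limitations and societal impact.** 1) The construction takes time exponential in $n$, and we do not give an efficient version. 2) Applicants must be independent, samples must follow the applicants' distributions, and the order cannot depend on the data. 3) Fairness holds in expectation over the samples, and some positions may stay vacant. 4) Theorem 2 concerns exact simulation from one sample. It does not rule out a better dependence on $\Delta$ with more samples or for value alone. 5) A simulation reproduces the biases of its batch rule, so the choice of that rule remains essential.

## References

[1] M. M. Khalili, X. Zhang, M. Abroshan. Fair sequential selection using supervised learning models. NeurIPS, 2021.

[2] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

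[3] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

[4] J. Kleinberg, M. Raghavan. Selection problems in the presence of implicit bias. ITCS, 2018.

[5] M. M. Khalili, X. Zhang, M. Abroshan, S. Sojoudi. Improving fairness and privacy in selection problems. AAAI, 2021.

[6] H. Mozannar, M. Ohannessian, N. Srebro. Fair learning with private demographic data. ICML, 2020.

[7] J. Correa, A. Cristi, P. Dütting, A. Norouzi-Fard. Fairness and bias in online selection. ICML, 2021.

[8] M. Arsenis, R. Kleinberg. Individual fairness in prophet inequalities. EC, 2022.

[9] M. Hajiaghayi, R. Kleinberg, T. Sandholm. Automated online mechanism design and prophet inequalities. AAAI, 2007.

[10] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. SIAM J. Comput., 2014.

[11] P. Azar, R. Kleinberg, S. M. Weinberg. Prophet inequalities with limited information. SODA, 2014.

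[12] A. Rubinstein, J. Z. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. ITCS, 2020.

[13] R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. STOC, 2025.

[14] H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. On the strong matroid secretary conjecture and beyond. arXiv:2609.19118.

[15] K. Bérczi, S. Dughmi, V. Livanos, J. A. Soto, V. Verdugo. The strong secretary conjecture is true for linear matroids. arXiv:2609.20797.

[16] A. Cristi, J. Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.

[17] Optimal single-sample prophet inequalities for matching with vertex arrivals and combinatorial auctions with XOS valuations. arXiv:2612.42074.

[18] S. Chawla, T. Dang. A constant-factor single-sample prophet inequality for subadditive valuations. arXiv:2611.31685.

[19] S. Dughmi, V. Livanos, P. Nuti. Optimal contention resolution from samples. arXiv:2611.08673.

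[20] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[21] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[22] W. G. Madow. On the theory of systematic sampling, II. Ann. Math. Statist., 1949.

## A Appendix

### A.1 Proofs for the selection algorithm

**Proof of Lemma 1.** Consider the polyhedron $Q=\{(y,\zeta)\in\mathbb R^d\times\mathbb R:h(y)+\zeta\le0\}$, and let $Q^\circ=\{x:x+K\subseteq Q\}$. By the definitions,
$$
Q^\circ=\{(y,\zeta):h^+(y)+\zeta\le0\},\qquad Q+K=\{(y,\zeta):h^-(y)+\zeta\le0\}.
$$
Both sets are polyhedra and both functions are finite, so $h^\pm\in\mathcal H$. Since $0\in K$, we have $Q^\circ\subseteq Q\subseteq Q+K$.

Let $\mu$ be the product of the law of $G$ and Lebesgue measure on $\mathbb R$. The claimed inequality is
$$
\rho\,\mu(Q\setminus Q^\circ)\le\mu\big((Q+K)\setminus Q\big). \tag{5}
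$$
If $a\ge0$ and $\|a\|_1\le2\Delta$, the density $f$ of $G$ satisfies $f(y+a)\ge e^{-2\Delta/k}f(y)=e^{-\delta}f(y)\ge\rho f(y)$ for all $y$. Thus
$$
\mu(E+\kappa)\ge\rho\,\mu(E)\qquad\text{for all Borel }E\text{ and }\kappa\in K. \tag{6}
$$
We cut $Q\setminus Q^\circ$ into pieces and translate them into $(Q+K)\setminus Q$ with no overlap of positive measure.

Write $Q=\bigcap_j\{\ell_j\le0\}$ for finitely many affine functions $\ell_j$. Let $\kappa_j$ maximize $\ell_j$ over $K$, and put $s_j=\ell_j(\kappa_j)-\ell_j(0)\ge0$. Let $J=\{j:s_j>0\}$. If $J$ is empty, then $Q^\circ=Q$ and (5) is trivial. Otherwise, rescale so that $s_j=1$ for $j\in J$, remove repeated functions, and set $\psi=\max_{j\in J}\ell_j$. For $x\in Q$ and $s\ge0$,
$$
x+sK\subseteq Q\iff\psi(x)\le-s. \tag{7}
$$
Hence $Q\setminus Q^\circ=\{x\in Q:\psi(x)>-1\}$. Partition this set into pieces $E_j$, $j\in J$, by the least index attaining $\psi(x)$.

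Take $x\in E_j$ and let $s=-\psi(x)\in[0,1)$. The point $x+\kappa_j$ has three properties.

- It lies in $Q+K$, because $x+s\kappa_j\in Q$ by (7) and $(1-s)\kappa_j\in K$.
- It lies outside $Q$, because $\ell_j(x+\kappa_j)=1-s>0$.
- The index $j$ still attains $\psi$ there, because $\ell_i(x+\kappa_j)\le\ell_i(x)+1\le\ell_j(x)+1=\ell_j(x+\kappa_j)$ for all $i\in J$.

By the third property, for $i\ne j$ the sets $E_i+\kappa_i$ and $E_j+\kappa_j$ meet only in the $\mu$-null set $\{\ell_i=\ell_j\}$. The first two properties and (6) now give
$$
\mu\big((Q+K)\setminus Q\big)\ge\sum_{j\in J}\mu(E_j+\kappa_j)\ge\rho\sum_{j\in J}\mu(E_j),
$$
which is (5). ∎

**Proof of Lemma 2.** We first find matrices that work for one fixed $h\in\mathcal H$. Define
$$
D^b=\operatorname{avg}_\omega h\big(y^b(\omega)+2\rho a^b(\omega)\big),\qquad
L^b=\min_{\theta\in\Theta}\operatorname{avg}_\omega h\Big(y^b(\omega)-2\sum_{\omega'}\theta(\omega,\omega')a^{1-b}(\omega')\Big).
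$$
We claim that
$$
L^b+D^{1-b}\le2\,\mathbb Eh(G)\qquad\text{for }b=0,1. \tag{8}
$$
The set $\Theta$ is nonempty and compact, and $h\in\mathcal H$, so $L^b$ is the finite value of a linear program. Dualize its column constraints. By strong duality, there are real multipliers $\lambda(\omega')$ such that
$$
L^b=\operatorname{avg}_\omega\min_{\beta}\Big\{h\Big(y^b(\omega)-2\sum_{\omega'}\beta_{\omega'}a^{1-b}(\omega')\Big)-\sum_{\omega'}\beta_{\omega'}\lambda(\omega')\Big\}+\rho\operatorname{avg}_{\omega'}\lambda(\omega'),
$$
where $\beta$ ranges over nonnegative vectors with sum at most $1$.

Let $K$ be the convex hull of the origin and the points $(2a^{1-b}(\omega'),\lambda(\omega'))$. It meets the conditions of Lemma 1, and the inner minimum above is $h^-(y^b(\omega))$. Since $y^b$ is dominated,
$$
L^b\le\mathbb Eh^-(G)+\rho\operatorname{avg}\lambda. \tag{9}
$$
For any $y$ and $\omega'$, convexity and the definition of $h^+$ give
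$$
h\big(y+2\rho a^{1-b}(\omega')\big)\le(1-\rho)h(y)+\rho\,h\big(y+2a^{1-b}(\omega')\big)\le(1-\rho)h(y)+\rho h^+(y)-\rho\lambda(\omega').
$$
Put $y=y^{1-b}(\omega')$ and average. Since $y^{1-b}$ is dominated,
$$
D^{1-b}\le(1-\rho)\mathbb Eh(G)+\rho\,\mathbb Eh^+(G)-\rho\operatorname{avg}\lambda. \tag{10}
$$
The multipliers cancel when we add (9) and (10), leaving
$$
L^b+D^{1-b}\le2\,\mathbb Eh(G)+\rho\,\mathbb E[h^+(G)-h(G)]-\mathbb E[h(G)-h^-(G)].
$$
Lemma 1 now gives (8).

Choose $\theta^b$ to attain $L^b$. The vector (3) is the midpoint of the arguments of $h$ in $D^b$ and $L^b$. Therefore
$$
\operatorname{avg}_{\omega,b}h(y(\omega,b))\le\tfrac14\big(D^0+L^0+D^1+L^1\big)\le\mathbb Eh(G).
$$

It remains to handle all $h$ at once. For $\theta=(\theta^0,\theta^1)\in\Theta^2$, let
$$
\Phi(\theta,h)=\operatorname{avg}_{\omega,b}h(y(\omega,b))-\mathbb Eh(G).
$$
This is continuous and convex in $\theta$, and linear in $h$. The class $\mathcal H$ is closed under convex combinations. So for $h_1,\dots,h_N\in\mathcal H$, the minimax theorem gives
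$$
\min_\theta\max_j\Phi(\theta,h_j)=\max_\alpha\min_\theta\Phi\Big(\theta,\sum_j\alpha_jh_j\Big)\le0,
$$
where $\alpha$ ranges over probability vectors. Thus the closed sets $\{\theta:\Phi(\theta,h)\le0\}$ have the finite intersection property. By compactness of $\Theta^2$, they have a common point.

Finally, each inequality is jointly continuous in $\theta$ and the data. The solution sets therefore have a closed graph and nonempty compact values, and their lexicographically least point is a Borel function of the data. ∎

**Proof of Lemma 3.** (a) Start a buffer $V_0\in\mathbb R^d$ with each coordinate uniform on $[0,k]$. At step $t$, draw a proposal from lottery $t$ independently of the past, and let $U_t$ be its use. Call a vector $u$ *admissible* if $V_{t-1,r}\ge1$ whenever $u_r>0$. Let $p_t(u)$ be the probability of this event over the procedure's own randomness. It is determined by the earlier lotteries.

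If $U_t$ is admissible, carry out the proposal with probability $\min\{1,\rho/p_t(U_t)\}$. Otherwise reject. Update
$$
V_t=V_{t-1}+w_t-U_t\cdot\mathbb 1\{\text{the proposal is carried out}\}.
$$
Admissibility keeps $V_t\ge0$. The total use of resource $r$ is $V_{0,r}+\sum_tw_{t,r}-V_{n,r}\le B_r$, so the decisions are feasible.

We show by induction that, for each $r$,
$$
\Pr\{V_{t,r}<y\}\le(y+1)/k\qquad\text{for all }y\ge-1. \tag{11}
$$
This is clear if $t=0$ or $y\le0$. Let $y>0$. We have $V_{t,r}\ge V_{t-1,r}+w_{t,r}-U_{t,r}$, where $U_t$ is independent of $V_{t-1}$ and has mean $w_t$. Also $y-w_{t,r}+U_{t,r}\ge-1$. Hence
$$
\Pr\{V_{t,r}<y\}\le\Pr\{V_{t-1,r}<y-w_{t,r}+U_{t,r}\}\le\frac{\mathbb E[y-w_{t,r}+U_{t,r}+1]}k=\frac{y+1}k .
$$
By (11) with $y=1$ and a union bound, $p_t(u)\ge1-2\Delta/k=\rho$ for every proposal. Once drawn, a proposal is therefore carried out with probability exactly $\rho$.

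(b) We use systematic sampling [22]. Draw $\xi$ uniformly from $[0,1)$. Select applicant $t$ if the interval $\big(\sum_{i<t}w_i,\sum_{i\le t}w_i\big]$ contains a point of $\xi+\mathbb Z$. This happens with probability $w_t$, and at most $m$ applicants are selected. For a selected applicant, draw the proposal from the lottery conditioned on being nonzero. ∎

### A.2 Proofs of the main results

**Proof of Theorem 1.** *Feasibility.* Let $w_t$ be the expected use of the lottery (4), and let $\widehat C_t=C_t(T_t;\sigma_1,\dots,\sigma_t)$. In the actual run, $T_t^{\sigma_t}=T_{t-1}$ and $W(\sigma_{<t},\sigma_t)=S$. So (3) reads
$$
\widehat C_t=\widehat C_{t-1}+\rho\,u_t(S_t,\pi_t(S))-w_t .
$$
We have $\widehat C_0=k\mathbf 1$, and $\widehat C_n\ge0$ because it belongs to a dominated family. Since $\pi(S)$ is feasible, every run satisfies
$$
\sum_tw_{t,r}\le k+\rho B_r\qquad\text{for all }r. \tag{12}
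$$
For (a), take $\delta=2\sqrt{\Delta/B}$. Then $2k=\delta B\le\delta B_r$, so the right side of (12) is at most $B_r-k$. For (b), take $\Delta=1$ and $\delta=\sqrt{2/m}$. Then $k=\delta m$, so the right side equals $m$.

Given $S$, $X$, $\sigma$ and the seed, the lotteries form a fixed sequence. Lemma 3 therefore applies. It yields feasible decisions and multiplies the probability of each nonzero proposal by $\rho'$, where $\rho'=\rho$ in (a) and $\rho'=1$ in (b).

*Selection probabilities.* Since $S_i$ and $X_i$ are independent with the same law, $P_i^0$ and $P_i^1$ are independent draws from $F_i$, independent of $\sigma_i$. Thus $\sigma_{<t}$ is uniform on $\Omega$ given $(T_t,\sigma_t)$. The matrices depend only on $T_t$. Hence, given $(T_t,\sigma_t)$, the lottery gives each $\omega'$ the expected weight
$$
\operatorname{avg}_\omega\theta^{\sigma_t}(\omega,\omega')=\rho/|\Omega|.
$$
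For each fixed $\omega'$, the coordinates of $W(\omega',1-\sigma_t)$ other than $t$ have law $\prod_{i\ne t}F_i$ and are independent of $(S_t,X_t)$. Coordinate $t$ is $X_t$.

Let $W$ denote the profile behind a proposal that is carried out, and let the subscript $-t$ omit coordinate $t$. Summing over $\omega'$, we get for all $z\ne0$ and all bounded $\varphi$,
$$
\mathbb E\big[\mathbb 1\{Z_t=z\}\varphi(W_{-t})\mid S_t,X_t\big]=\rho\rho'\,\mathbb E\big[\mathbb 1\{\pi_t(X_t,S_{-t})=z\}\varphi(S_{-t})\mid S_t,X_t\big]. \tag{13}
$$
Take $\varphi=1$ and average over $S_t$ and the seed. This gives (1) with $c=\rho\rho'$. ∎

**Proof of Theorem 2.** *The instance.* Let $\mathcal V\subseteq\{0,1\}^\Delta$ be a maximal set of words with pairwise Hamming distance at least $\Delta/4$. By Hoeffding's inequality, a ball of radius $\Delta/4$ contains at most a fraction $e^{-\Delta/8}$ of the cube. Hence $M=|\mathcal V|\ge e^{\Delta/8}$, and in particular $M\ge2$.

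There are $2\Delta$ resources $(j,b)$, with $1\le j\le\Delta$ and $b\in\{0,1\}$, each of capacity $B$. For $v\in\mathcal V$, let $I_v=\{(j,v_j):1\le j\le\Delta\}$. Decisions are to select or reject. Each word $v$ has two blocks of $B$ applicants.

- Its *early* applicants have record $0$ and use one unit of each resource in $I_v$.
- Its *late* applicants have independent fair bits as records and use one unit of each resource outside $I_v$.

All early applicants arrive before all late ones. Let $N_v(x)$ be the number of ones in the late block of $v$, and let $v^*(x)$ maximize $N_v(x)$, with ties broken in a fixed order. The rule $\pi$ selects the early block of $v^*(x)$ and the late applicants of $v^*(x)$ with record $1$. This is feasible. Define $g$ by $\mathbb E\max_vN_v(X)=B/2+g$.

*A constraint on any simulation.* Take a $c$-simulation and a possible sample $s$. Apply (1) to the distributions that are point masses at $s$. The algorithm must select each early applicant of $v^*(s)$ with probability $c$, and no other early applicant. Its early decisions see only the sample and the constant early records. So under the fair-bit distributions, it behaves in the same way conditionally on $S=s$.

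Put $v=v^*(S)$. All $H$ early selections come from the block of $v$, and $\mathbb EH=cB$. They leave a total capacity of $\Delta(B-H)$ in $I_v$.

By (1), late applicants with record $0$ are almost surely rejected. The late block of $v$ thus supplies at most $N_v(X)$ selections, and this has mean $B/2$ because $X$ is independent of $S$. A late applicant of any other word uses at least $\Delta/4$ resources in $I_v$, so at most $4(B-H)$ of them are selected. On the other hand, (1) says that the expected number of late selections is $c(B/2+g)$. Therefore
$$
c\,(B/2+g)\le B/2+4(1-c)B .
$$
Since $g\le B/2$, this implies
$$
1-c\ge g/(5B). \tag{14}
$$

*A lower bound on $g$.* Let $p=\min\{B,\lfloor\log_2M\rfloor\}\ge1$ and $\ell=\lfloor B/p\rfloor\ge B/(2p)$. Each $2N_v(X)-B$ is a sum of $B$ independent signs. Split the first $p\ell$ of them into $p$ groups of size $\ell$. Write each group sum as a fair sign times an independent magnitude, using a random sign when the sum is zero. A group sum has second moment $\ell$ and fourth moment at most $3\ell^2$. By Hölder's inequality, its expected magnitude is at least $\sqrt{\ell/3}$.

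Choose the word whose $p$ group signs have the largest total, breaking ties in a fixed order. This total equals $p$ with probability $1-(1-2^{-p})^M\ge1-1/e$, and it is always at least $-p$. Its mean is therefore at least $(1-2/e)p\ge p/4$. The choice is independent of the magnitudes and of the ungrouped terms, so
$$
2g\ge\frac p4\sqrt{\frac\ell3}\ge\frac{\sqrt{pB}}{10}.
$$
Finally, $\lfloor\log_2M\rfloor\ge\frac12\log_2M\ge\Delta/12$. With (14), we obtain
$$
1-c\ge\frac1{100}\sqrt{\frac pB}\ge\frac1{350}\min\Big\{1,\sqrt{\frac\Delta B}\Big\}. \qquad\blacksquare
$$

**Proof of Corollary 1.** Given $X_i$, both $Z_i$ and $\pi_i(X)$ are independent of $(A_i,Y_i)$. Multiply (1) by $\Pr\{A_i=a,Y_i=y\mid X_i\}$, take expectations, and sum over $i$ and $z\ne0$. This shows that $q(a,y)$ is multiplied by $c$. ES, EO and SP are homogeneous linear equations in $q$, and accuracy is linear in $q$. ∎

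**Proof of Corollary 2.** Apply Theorem 1(a) to the rule that maximizes total reward. By (1), the expected reward is multiplied by $c\ge1-4\sqrt{\Delta/B}\ge1-\varepsilon$. ∎

### A.3 Proofs for selection using scores

**Proof of Theorem 3.** Let $\pi$ solve the linear program
$$
\max_{z\in[0,1]^n}\sum_iR_iz_i\quad\text{s.t.}\quad\sum_{i:A_i=0}R_iz_i=\sum_{i:A_i=1}R_iz_i,\qquad\sum_iz_i\le m, \tag{15}
$$
and then select each $i$ with probability $z_i$ by systematic sampling. By calibration and independence across applicants, $\pi$ satisfies ES, and its accuracy is the expected value of (15).

Consider any batch rule that satisfies ES and has accuracy $\alpha$. Let $\bar z_i$ be its probability of selecting $i$ given $X_i$. Define
$$
V_a=\sum_iR_i\bar z_i\mathbb 1\{A_i=a\},\qquad N=\sum_i\bar z_i .
$$
Then $\mathbb EV_0=\mathbb EV_1=\alpha/2$ and $\mathbb EN\le m$. Both $V_0-V_1$ and $N$ are sums of independent terms of absolute value at most $\bar z_i\le1$. Each therefore has variance at most $m$, which gives
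$$
\mathbb E|V_0-V_1|\le\sqrt m,\qquad2\,\mathbb E(N-m)^+\le\mathbb E|N-\mathbb EN|\le\sqrt m .
$$
Decrease the $\bar z_i$ by a total of $(N-m)^+$. This lowers each $V_a$ by at most that amount. Then decrease them in the group with the larger sum until the two sums agree. The result is feasible for (15), with value at least
$$
2\min\{V_0,V_1\}-2(N-m)^+=V_0+V_1-|V_0-V_1|-2(N-m)^+ .
$$
So $\pi$ has accuracy at least $\alpha-2\sqrt m$, and hence at least $\mathrm{OPT}_{\rm ES}-2\sqrt m$.

Now simulate $\pi$ by Theorem 1(b). By Corollary 1, ES is preserved, and the accuracy falls by at most $\sqrt{2/m}\cdot m=\sqrt{2m}$. ∎

**Proof of Theorem 4.** Break ties by attaching independent uniform tags to all scores and samples. Simulate the rule that selects the $m$ largest scores, with $c=1-\sqrt{2/m}$. When the simulation selects $t$ using the profile $W$, confirm the selection only if fewer than $m$ entries of $(S_t,W_{-t})$ exceed $X_t$. The simulation continues unchanged whether or not we confirm.

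The confirmation condition implies that $X_t$ is among the $m$ largest entries of $W$. Hence, by (13),
$$
\Pr\{t\text{ is confirmed}\mid X_t=x\}=c\cdot\Pr\{\text{fewer than }m\text{ of }S_1,\dots,S_n\text{ exceed }x\}.
$$
This depends on neither $t$ nor the order, and the same is true after averaging over the tag of $x$.

The confirmation condition holds whenever $X_t$ is among the $m-1$ largest entries of $W$. By (13) again, the expected total score is at least $c$ times the expected sum of the $m-1$ largest scores. That sum is at least $1-1/m$ times the sum of the $m$ largest. ∎
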